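# Efficient Quantile Regression under Unknown Heteroscedasticity of Sublinear Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jung, Lee and MacEachern (2014) proved that quantile regression with an $\ell_2$ adjusted check loss has the efficient normal limit when the errors are independent, the local error densities are known, and the window of adjustment is of order $n^{-\alpha}$ with $\alpha>1/3$. We determine how much must be known about the densities. The number of coefficients is fixed, the covariates are uniformly square integrable, and the densities satisfy a Lipschitz condition with an unspecified constant. For independent errors and a nondegenerate fixed design, suppose that the vector of local densities lies in a given class, bounded away from zero and infinity. Some estimator has the efficient limit along every sequence of such models if and only if the class has metric entropy $o(n)$ at every fixed radius. The adjusted loss with calibrated weights then attains the limit for every $\alpha>1/4$. If the class is wrong, the estimator remains asymptotically normal, with covariance no larger than that of any of $e^{o(n)}$ candidate weightings that are bounded away from zero and infinity. The same construction attains the known-density limit for stationary ergodic series, without mixing conditions or a volatility model.

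KEYWORDS: Calibration; check loss function; heteroscedasticity; metric entropy; quantile regression

## 1 Introduction

The regression quantiles of Koenker and Bassett (1978) remain consistent when the error distribution changes from case to case, but they lose efficiency. The remedy is to weight each case by the density of its response at the true quantile (Koenker, 2005, Theorem 5.1). Jung, Lee and MacEachern (2014) combined these weights with the rounded check loss of Lee et al. (2012). Their main theorem gives the efficient normal limit when the densities are known. Their second theorem, following Koenker and Zhao (1994), allows linear scales that are estimated at the $\sqrt n$ rate.

Nonparametric methods reach the same limit in larger models. Newey and Powell (1990), Zhao (2001) and Otsu (2008) treat independent data, and Komunjer and Vuong (2010) treat mixing time series. In these papers the local density is a fixed function of finitely many conditioning variables. Zhu (2019) allows a scale that is a function of rescaled time. Fernandes et al. (2021) obtain the weights by assuming linearity at all quantile levels. Each of these results supplies a sufficient structure. To our knowledge, no necessary and sufficient condition has been given.

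This paper gives one. For independent errors and the fixed designs of Section 3.3, knowledge of the densities can be dispensed with exactly when their possible profiles have entropy $o(n)$. The estimator that proves sufficiency has two further properties. Under independence, it is asymptotically at least as efficient as every bounded, nondegenerate member of a subexponential library of weightings, for all contrasts at once, even if every member is wrong. For stationary ergodic data satisfying our density and moment conditions, it attains the known-density limit even if the density depends on the infinite past.

Several ideas are borrowed. The weights are produced by defensive forecasting (Vovk et al., 2005), with the exponential potential of Gupta et al. (2022). Their key property is a form of multicalibration (Hébert-Johnson et al., 2018), whose use for many objectives at once is the theme of Gopalan et al. (2022). Protection against a wrong variance model has been studied for least squares by Romano and Wolf (2017) and Young and Shah (2024). The passage from a countable library to all ergodic processes follows Györfi and Lugosi (2002). The necessity proof starts from Hájek's (1970) principle that regular efficient estimators are asymptotically linear. It is related to Klaassen's (1987) result that, for *iid* data, the influence function must then be estimable.

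Section 2 recalls the loss, Section 3 states the results, and Section 4 gives examples. Proofs of the theorems are in the appendix.

## 2 Overview of the Adjusted Check Loss

Fix $q\in(0,1)$, and put $\sigma^2=q(1-q)$ and $\psi(r)=q-I(r<0)$. With window width $h=1/(cn^\alpha)$, where $c>0$, the loss of Lee et al. (2012) is

$$
\rho_q^M(r)=\begin{cases}(q-1)r-\sigma^2h/2 & r<-qh,\\ (1-q)r^2/(2qh) & -qh\le r<0,\\ qr^2/\{2(1-q)h\} & 0\le r<(1-q)h,\\ qr-\sigma^2h/2 & r\ge(1-q)h.\end{cases}
$$

Its derivative can be written as

$$
\psi^M(r)=\int\psi(r-ht)k(t)\,dt, \tag{1}
$$

where $k$ equals $(1-q)/q$ on $[-q,0)$, equals $q/(1-q)$ on $[0,1-q)$, and vanishes elsewhere. This is a probability density with mean zero and second moment $\sigma^2/3$.

For nonnegative weights $v=(v_1,\dots,v_n)$, the scaled estimator $\hat\beta(v)$ is any minimizer over $b\in\mathbb R^p$ of

$$
\sum_{i=1}^n\rho_q^M\{v_i(y_i-x_i^\top b)\}.
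$$

We write $|\cdot|$ for the Euclidean norm, $\preceq$ for the nonnegative definite order, and

$$
D(a,b)=\frac1n\sum_{i=1}^n a_ib_i\,x_ix_i^\top,\qquad \|a\|_n^2=\operatorname{tr}D(a,a).
$$

By the Cauchy–Schwarz inequality, $\|D(a,b)\|\le\|a\|_n\|b\|_n$.

## 3 Efficient Quantile Regression under Unknown Heterogeneity

We allow triangular arrays and suppress the index $n$. Let $\mathcal F_0\subset\dots\subset\mathcal F_n$ be a filtration. A sequence is *predictable* if its $i$th term is $\mathcal F_{i-1}$-measurable. The model is

$$
y_i=x_i^\top\beta+u_i,\qquad i=1,\dots,n,
$$

where $x_i\in\mathbb R^p$ is predictable, $y_i$ is $\mathcal F_i$-measurable, $p$ is fixed, and $\beta$ is nonrandom and bounded in $n$. Given $\mathcal F_{i-1}$, the error $u_i$ has cdf $F_i$ and density $f_i$, with $F_i(0)=q$. The local densities are $w_i=f_i(0)$.

The *independent case* is that in which all $x_i$ and $F_i$ are $\mathcal F_0$-measurable. It covers fixed designs with independent errors, and also *iid* sampling.

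### 3.1 Scaled QR with *known* or consistently predicted densities

We use the following conditions.

(E-1) There is a constant $L\ge1$ such that, almost surely for all $n$ and $i$, we have $w_i\le L$ and $|f_i(u)-w_i|\le L|u|$ for $|u|\le1/L$. In addition, either $w_i\ge1/L$ or $f_i$ is $L$-Lipschitz on $\mathbb R$.

(E-2) $n^{-1}\sum E|x_i|^2=O(1)$ and $\max_i|x_i|/\sqrt n\to0$ in probability.

(E-3) $\lim_{K\to\infty}\limsup_n n^{-1}\sum E\{|x_i|^2I(|x_i|>K)\}=0$.

(E-4) $D(w,w)\to D_2$ in probability, where $D_2$ is nonrandom and positive definite.

Condition (E-3) implies (E-2). It is needed only when the weights are learned. No procedure below uses the value of $L$.

**Theorem 1.** *Assume (E-1), (E-2) and (E-4). Let $v$ be predictable, with $v_i\in\{0\}\cup[1/\log n,\infty)$ and $\|v-w\|_n\to0$ in probability. If $\alpha>1/4$, then*

$$
\sqrt n\{\hat\beta(v)-\beta\}\xrightarrow{d}N(0,\,q(1-q)D_2^{-1}). \tag{2}
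$$

*The conclusion can fail at $\alpha=1/4$, even for iid errors and $v=w$.*

Conditions (C-1) through (C-6) of Jung et al. (2014) imply (E-1), (E-2) and (E-4). Here the Taylor remainder in their (C-2) is read as uniform in $i$, as their proof requires. Taking $v=w$ therefore recovers their Theorem 1, with $1/4$ in place of $1/3$ and without independence. The exponent $1/4$ is familiar for symmetric smoothing kernels and *iid* data (Fernandes et al., 2021; He et al., 2023). Our main concern is how to obtain the weights, and when this is possible.

### 3.2 Scaled QR with *unknown* densities

Let $\mathcal V_n$ be a *library* of $N_n$ observable, predictable, nonnegative weight sequences, including the constant sequence $1$. Suppose that $\log N_n=o(n)$, and put

$$
J=2p^2(N_n+1),\qquad K=\min\{\log n,\ (n/\log J)^{1/12}\},\qquad \eta=K^{-4}(n^{-1}\log J)^{1/2}.
$$

Then $K\to\infty$, and we take $n$ large enough that $K\ge2$. Write $I_i=I(|x_i|\le K)$.

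Draw independent Bernoulli$(1/K)$ variables $s_i$, independently of the data. Cases with $s_i=1$ are used for training. Starting from $b_1=0$, define a running pilot estimate and a crude measurement of the local density by

$$
b_{i+1}=b_i+n^{-1/2}s_iI_i\,x_i\,\psi(y_i-x_i^\top b_i),\qquad
z_i=\frac1K+\frac K2\,I\Big(|y_i-x_i^\top b_i|\le\frac1K\Big).
$$

Note that $z_i\in[1/K,K]$. We forecast $z_i$ by a number $\omega_i$ in the same interval. The forecasts are checked against the $J$ tests

$$
g_i(\omega)=\pm I_i\min(v_i,K)\,x_{ij}x_{il}\quad(v\in\mathcal V_n),\qquad g_i(\omega)=\pm I_i\,\omega\,x_{ij}x_{il},
$$

where $1\le j,l\le p$. Put

$$
R_i(g)=\sum_{j\le i}s_j\,g_j(\omega_j)(z_j-\omega_j),\qquad S_i(\omega)=\sum_g e^{\eta R_{i-1}(g)}g_i(\omega).
$$

The function $S_i$ is affine. If $S_i(K)\ge0$, take $\omega_i=K$. Otherwise, if $S_i(1/K)\le0$, take $\omega_i=1/K$. In the remaining case, take the root of $S_i$. This choice guarantees

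$$
S_i(\omega_i)(z-\omega_i)\le0\quad\text{for every }z\in[1/K,K]. \tag{3}
$$

Finally, set

$$
\hat w_i=(1-s_i)I_i\,\omega_i,\qquad \hat\beta=\hat\beta(\hat w),\qquad \hat D=D(\hat w,\hat w).
$$

For comparison, consider fixed weights $v$ bounded away from zero and infinity. In the independent case, Lemma 1 in the appendix shows that $\sqrt n\{\hat\beta(v)-\beta\}$ has asymptotic covariance $\sigma^2\Sigma(v)$, where

$$
\Sigma(v)=D(v,w)^{-1}D(v,v)D(v,w)^{-1}.
$$

**Theorem 2.** *Assume (E-1), (E-3) and (E-4). Let $\alpha>1/4$ and $\log N_n=o(n)$, and fix any $A\ge1$.*

*(a) If $\min\{\|v-w\|_n: v\in\mathcal V_n\cap[0,A]^n\}\to0$ in probability, then $\hat\beta$ has the limit (2).*

*(b) In the independent case, let the library be $\mathcal F_0$-measurable. With no assumed relation between $w$ and the library,*

$$
\sqrt n\,\hat D^{1/2}(\hat\beta-\beta)\xrightarrow{d}N(0,\,q(1-q)I_p),
$$

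*and, uniformly over $v\in\mathcal V_n\cap[1/A,A]^n$,*

$$
\hat D^{-1}\preceq\Sigma(v)+o_p(1)I_p. \tag{4}
$$

Part (a) needs no rate of approximation and no independence. In part (b), the usual variance formula holds with $\hat w$ in place of $w$, although $\hat w$ may be inconsistent. Standard errors thus require no further density estimation. Taking $v=1$ in (4) shows that, asymptotically, the procedure is no worse than unweighted quantile regression for any contrast.

### 3.3 A necessary and sufficient condition

Fix a nonrandom design that satisfies (E-3) and $\liminf_n\lambda_{\min}\{D(1,1)\}>0$. Let $\mathcal W_n\subset[1/A,A]^n$ be any nonempty class of density profiles. Let $\mathcal N_n(\epsilon)$ be the smallest number of $\|\cdot\|_n$-balls of radius $\epsilon$, centered in $[1/A,A]^n$, that cover $\mathcal W_n$.

Call a sequence of models *admissible* if the errors are independent, $\beta$ is bounded, $w\in\mathcal W_n$, and (E-1) holds for some $L$.

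**Theorem 3.** *The following statements are equivalent.*

*(i) $\log\mathcal N_n(\epsilon)=o(n)$ for every $\epsilon>0$.*

*(ii) There is an estimator $T_n$, possibly randomized, such that along every admissible sequence*

$$
\sqrt n\,D(w,w)^{1/2}(T_n-\beta)\xrightarrow{d}N(0,\,q(1-q)I_p).
$$

*Under (i), the estimator of Section 3.2 with a suitable library satisfies (ii) for every $\alpha>1/4$. Moreover, (i) remains necessary if (ii) is required only for infinitely differentiable densities, each of whose derivatives is bounded uniformly in $n$ and $i$.*

The known-density problem is the case in which $\mathcal W_n$ has one element. Necessity applies to all estimators, whether or not they minimize a weighted loss.

## 4 Examples

### 4.1 Fixed designs

Take a design as in Section 3.3 that contains an intercept, and let $A>1$. Then $\|\cdot\|_n$ is at least the root mean square norm and at most a constant times the maximum norm.

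*Linear scales.* Suppose that $(1/w_i)$ lies in a known subspace of dimension $d_n$. The volume bound gives $\mathcal N_n(\epsilon)\le(1+C/\epsilon)^{d_n}$, so $d_n=o(n)$ suffices. The location-scale model of Jung et al. (2014) has $d_n=p$.

*Groups.* Suppose that $w_i$ is constant on each of $G_n$ known nonempty groups and is otherwise arbitrary in $[1/A,A]$. Then (ii) holds if and only if $G_n=o(n)$. Sufficiency follows from the preceding example. For necessity, let $G_n\ge an$ along a subsequence. The Varshamov–Gilbert bound gives $2^{G_n/8}$ profiles with values in $\{1/A,A\}$, any two of which differ on at least $G_n/8$ groups. Their distances are at least $(A-1/A)(a/8)^{1/2}$, so (i) fails. Since $a$ can be arbitrarily small, the library size $e^{o(n)}$ in Theorem 2(a) cannot be raised to $e^{a'n}$ for any $a'>0$.

*Drift and breaks.* Suppose only that $\sum|w_{i+1}-w_i|\le V_n$. Then (ii) holds if and only if $V_n=o(n)$. For sufficiency, start a new constant piece whenever the profile has moved by more than $\epsilon$. There are at most $V_n/\epsilon=o(n)$ breaks, so their locations and rounded heights can be chosen in $e^{o(n)}$ ways. For necessity, apply the preceding packing to the first $\min(n,\lfloor V_n/A\rfloor)$ cases, keeping the rest constant. In particular, any $o(n)$ breaks at unknown locations cost no efficiency.

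### 4.2 Stationary time series

Let $(x_i,y_i)_{i\in\mathbb Z}$ be stationary and ergodic, and let $\mathcal F_{i-1}$ be generated by $x_i$ and all earlier pairs. Only the cases $1,\dots,n$ are observed.

**Corollary 1.** *There is a single sequence of libraries for which $\hat\beta$, with $\alpha>1/4$, has the limit (2) for every such process that satisfies the model of Section 3, (E-1), $E|x_1|^2<\infty$, and positive definiteness of $D_2=E(w_1^2x_1x_1^\top)$.*

This includes median autoregression with stationary ergodic GARCH errors and finite variance, provided the innovation density is Lipschitz, has median zero, and is positive at zero. The procedure does not use the GARCH form.

## 5 Discussion

In the setting of Theorem 3, the efficient limit depends on the size of the class of density profiles and on no other feature of that class. In particular, it needs neither a parametric scale model nor a $\sqrt n$-consistent scale estimate.

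The results are asymptotic and keep $p$ fixed. The tuning of $K$ was chosen for the proofs, and we make no claim about small samples. Computing the weights takes $O(nN_np^2)$ operations once the library is evaluated, which is prohibitive for the largest libraries allowed. Necessity in Theorem 3 uses validity along sequences of models and the fact that the smoothness constant is unspecified. We do not claim necessity when $L$ is fixed in advance.

## Appendix

Throughout, $n$ is large and $C$ denotes a constant. We use two standard consequences of stopping and Markov's inequality. A sum of martingale differences is $o_p(1)$, or $O_p(1)$, if the sum of its conditional variances is. A sum of nonnegative adapted terms is $o_p(1)$ if the sum of their conditional means is. Write

$$
W_n(v)=n^{-1/2}\sum_{i=1}^n v_ix_i\psi(u_i).
$$

**Lemma 1.** *Assume (E-1), (E-2) and $\alpha>1/4$. Let $v$ be predictable, with $v_i\in\{0\}\cup[1/\log n,\infty)$, $\|v\|_n=O_p(1)$ and $D(v,w)^{-1}=O_p(1)$. Then*

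$$
\sqrt n\{\hat\beta(v)-\beta\}=D(v,w)^{-1}W_n(v)+o_p(1).
$$

**Proof.** We follow the convexity method of Pollard (1991). Terms with $v_i=0$ are omitted. By (E-1), $|F_i(u)-q-w_iu|\le Lu^2/2$ for $|u|\le1/L$. Since $k$ has mean zero, (1) gives, for $|\Delta|\le1/(2L)$,

$$
E[\psi^M\{v_i(u_i-\Delta)\}\mid\mathcal F_{i-1}]
=q-\int F_i(\Delta+ht/v_i)k(t)\,dt
=-w_i\Delta+O(\Delta^2+h^2/v_i^2). \tag{5}
$$

Fix $\delta\in\mathbb R^p$. Put $\Delta_i=x_i^\top\delta/\sqrt n$ and $\bar\Delta=\max_i|\Delta_i|=o_p(1)$. The convex function

$$
Z_n(\delta)=\sum_i\big[\rho_q^M\{v_i(u_i-\Delta_i)\}-\rho_q^M(v_iu_i)\big]
$$

is minimized at $\sqrt n\{\hat\beta(v)-\beta\}$, and

$$
Z_n(\delta)+\delta^\top W_n(v)=-\sum_i v_i\Delta_i\int_0^1\big[\psi^M\{v_i(u_i-t\Delta_i)\}-\psi(u_i)\big]dt.
$$

By (5), the conditional means of the terms on the right sum to $\frac12\delta^\top D(v,w)\delta$. With probability tending to one, the error is at most

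$$
C\bar\Delta\,\|v\|_n\|1\|_n+C\sqrt n\,h^2(\log n)\|1\|_n=o_p(1).
$$

The integrand is bounded by one and vanishes unless $|u_i|\le|\Delta_i|+h\log n$. The conditional variances therefore sum to at most $C\|v\|_n^2(\bar\Delta+h\log n)=o_p(1)$. Hence, for each $\delta$,

$$
Z_n(\delta)=-\delta^\top W_n(v)+\tfrac12\delta^\top D(v,w)\delta+o_p(1). \tag{6}
$$

Also $W_n(v)=O_p(1)$.

Since $D(v,w)$ need not converge, we use the following deterministic fact. Given $\epsilon,C>0$, there are a finite set $\Lambda\subset\mathbb R^p$ and $\epsilon'>0$ with this property: if $H$ is positive definite, $|W|,\|H\|,\|H^{-1}\|\le C$, and a finite convex function $Z$ is within $\epsilon'$ of $-\delta^\top W+\delta^\top H\delta/2$ on $\Lambda$, then every minimizer of $Z$ is within $\epsilon$ of $H^{-1}W$.

If this were false, there would be counterexamples with $\Lambda$ increasing to a dense set, $\epsilon'\to0$, and $(W,H)$ convergent. The convex functions would then converge locally uniformly to a strictly convex quadratic (Rockafellar, 1970, Theorem 10.8). Their minimizers would converge to its minimizer, a contradiction. Applying the fact to (6) proves the lemma. □

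**Proof of Theorem 1.** Both $D(v,w)$ and $D(v,v)$ converge to $D_2$ in probability. Moreover,

$$
\max_i v_i|x_i|/\sqrt n\le\|v-w\|_n+L\max_i|x_i|/\sqrt n=o_p(1).
$$

Thus $W_n(v)$ is a martingale sum whose conditional covariance tends to $\sigma^2D_2$ and which satisfies the conditional Lindeberg condition. It converges to $N(0,\sigma^2D_2)$ (Hall and Heyde, 1980, Corollary 3.1). Lemma 1 gives (2).

For $\alpha=1/4$, take $x_i=1$ and *iid* errors whose density near zero is $w_0+\kappa u$, with $w_0>0$ and $\kappa\ne0$. With $v_i=w_0$, the expression in (5) equals

$$
-w_0\Delta-\kappa\Delta^2/2-\kappa\sigma^2h^2/(6w_0^2)
$$

for small $\Delta$. Hence (6) acquires the additional term $\delta\kappa\sigma^2/(6c^2w_0)$. The limiting normal law has the nonzero mean $-\kappa\sigma^2/(6c^2w_0^3)$. □

**Lemma 2.** *Assume (E-1), (E-3) and $\log N_n=o(n)$. Then $\|\hat w\|_n=O_p(1)$ and, for each fixed $A\ge1$,*

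$$
\|D(\hat w,w-\hat w)\|+\max_{v\in\mathcal V_n\cap[0,A]^n}\|D(v,w-\hat w)\|=o_p(1). \tag{7}
$$

**Proof.** Let $\mathcal G_i$ be generated by $\mathcal F_i$ and $s_1,\dots,s_i$, and put $m_i=E(z_i\mid\mathcal G_{i-1})$. Products of sequences are taken termwise, and $I$ denotes the sequence $(I_i)$.

*Step 1: $m$ approximates $w$.* Put $\Delta_i=I_ix_i^\top(b_i-\beta)$ and $\Gamma_i=\Delta_i\{F_i(\Delta_i)-q\}\ge0$. Expanding the square in the pilot recursion gives

$$
E|b_{i+1}-\beta|^2\le E|b_i-\beta|^2-\frac{2E\Gamma_i}{K\sqrt n}+\frac Kn.
$$

Summing over $i$ gives $n^{-1}\sum E\Gamma_i\le CK^2/\sqrt n$. The fraction of cases with $\Gamma_i>K^{-3}$ is therefore $O_p(K^5/\sqrt n)$.

Suppose that $I_i=1$ and $\Gamma_i\le K^{-3}$. We claim that $|m_i-w_i|\le C/K$. Note that $m_i-1/K$ is the average of $f_i$ over $[\Delta_i-1/K,\Delta_i+1/K]$.

If $w_i\ge1/L$, then $|\Delta_i|\ge1/K$ would imply $\Gamma_i\ge1/(2LK^2)>K^{-3}$. So $|\Delta_i|<1/K$, and the claim follows from (E-1).

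If instead $f_i$ is $L$-Lipschitz, put $e=|f_i(\Delta_i)-w_i|$. Then $|\Delta_i|\ge e/L$. The density is at least $e$ at one end of the interval between $0$ and $\Delta_i$, so this interval has probability at least $e^2/(2L)$. Thus $e^3\le2L^2\Gamma_i$, and the claim follows again.

In all cases $|m_i-w_i|\le K$. Since $K\le\log n$,

$$
\|I(m-w)\|_n^2\le CK^{-2}\|1\|_n^2+O_p(K^9/\sqrt n)=o_p(1). \tag{8}
$$

*Step 2: the forecasts pass every test.* Let $\Phi_i=\sum_g e^{\eta R_i(g)}$. The increments of $R_i(g)$ are bounded by $K^4$, and $\eta K^4\le1$. Using $e^t\le1+t+t^2$ for $|t|\le1$, and then (3), we obtain

$$
\Phi_i\le(1+\eta^2K^8)\Phi_{i-1}+\eta s_iS_i(\omega_i)(z_i-\omega_i)\le\Big(1+\frac{\log J}{n}\Big)\Phi_{i-1}.
$$

As $\Phi_0=J$, we have $\Phi_n\le J^2$. The tests come in opposite pairs, so

$$
\max_g|R_n(g)|\le2K^4(n\log J)^{1/2}.
$$

The compensator of $R_n(g)$ is $K^{-1}\sum_i g_i(\omega_i)(m_i-\omega_i)$. Their difference is a martingale with increments bounded by $2K^4$. By the Azuma–Hoeffding inequality and a union bound, the largest of these $J$ differences is $O_p\{K^4(n\log J)^{1/2}\}$. Since $(n^{-1}\log J)^{1/2}\le K^{-6}$,

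$$
\|D(I\omega,m-\omega)\|+\max_{v\in\mathcal V_n\cap[0,A]^n}\|D(Iv,m-\omega)\|=O_p(1/K). \tag{9}
$$

*Step 3: conclusion.* By (8) and (9),

$$
\|D(I\omega,w-I\omega)\|\le o_p(1)(1+\|I\omega\|_n).
$$

Taking traces gives $\|I\omega\|_n^2\le\|I\omega\|_n\|w\|_n+o_p(1)(1+\|I\omega\|_n)$. Hence $\|I\omega\|_n=O_p(1)$ and $D(I\omega,w-I\omega)=o_p(1)$.

For a library member bounded by $A$, write

$$
D(v,w-I\omega)=D(Iv,m-\omega)+D\{v,I(w-m)\}+D\{v,(1-I)w\}.
$$

The three terms are uniformly $o_p(1)$ by (9), (8) and (E-3), respectively.

Finally, $\|\hat w-I\omega\|_n^2=n^{-1}\sum s_iI_i\omega_i^2|x_i|^2$ has compensator $\|I\omega\|_n^2/K=o_p(1)$. We may therefore replace $I\omega$ by $\hat w$ throughout. □

**Proof of Theorem 2.** Adjoin all the $s_i$ to $\mathcal F_0$. This leaves each $F_i$ unchanged and makes $\hat w$ predictable. Also $\hat w_i\in\{0\}\cup[1/\log n,\infty)$.

(a) Let $v$ attain the minimum in the hypothesis. By Lemma 2,

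$$
\|w-\hat w\|_n^2=\operatorname{tr}\{D(w-v,w-\hat w)+D(v,w-\hat w)-D(\hat w,w-\hat w)\}=o_p(1).
$$

Theorem 1 now applies.

(b) For $v\in[1/A,A]^n$, we have $D(v,w)\succeq D(w,w)/(AL)$ and $D(v,v)\succeq D(w,w)/(AL)^2$. These matrices and their inverses are thus uniformly $O_p(1)$. By (7), $D(v,\hat w)=D(v,w)+o_p(1)$ uniformly over such library members.

The Gram matrix of the vectors $(\hat w_ix_i^\top,v_ix_i^\top)^\top$ is nonnegative definite. Its Schur complement gives

$$
\hat D\succeq D(v,\hat w)D(v,v)^{-1}D(v,\hat w).
$$

Inverting both sides proves (4). The choice $v=1$ shows that $\hat D^{-1}=O_p(1)$.

By (7) again, $D(\hat w,w)=\hat D+o_p(1)$. Lemma 1 then yields

$$
\sqrt n\,\hat D^{1/2}(\hat\beta-\beta)=\hat D^{-1/2}W_n(\hat w)+o_p(1).
$$

Condition on $\mathcal F_0$, which now includes the $s_i$, and on the responses with $s_i=1$. This determines $\hat w$. The variables $\psi(u_i)$ with $s_i=0$ remain independent, with mean zero and variance $\sigma^2$. The leading term has conditional covariance $\sigma^2I_p$, and its summands are bounded by $\|\hat D^{-1/2}\|K^2/\sqrt n=o_p(1)$. The Lindeberg theorem, applied conditionally, completes the proof. □

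**Proof of Theorem 3.** Suppose that (i) holds. Choose $\epsilon_n\to0$ so slowly that $\log\mathcal N_n(\epsilon_n)=o(n)$. Take as library the centers of a smallest cover, together with the constant sequence. For an admissible sequence of models, every subsequence has a further subsequence along which (E-4) holds. Theorem 2(a), applied along these subsequences, gives (ii).

Now suppose that (ii) holds and (i) fails. Along a subsequence there are $\epsilon$-separated sets $\mathcal S_n\subset\mathcal W_n$ with $\log|\mathcal S_n|\ge2an$, for some $a,\epsilon>0$. The matrices $D(w,w)$ lie in a compact set of positive definite matrices, which can be covered by polynomially many sets of diameter $1/n$. By the pigeonhole principle and passage to a further subsequence, we may assume that

$$
\log|\mathcal S_n|\ge an,\qquad \max_{w\in\mathcal S_n}\|D(w,w)-D_*\|\to0,
$$

where $D_*$ is positive definite. Put $\zeta_n=\max_i|x_i|/\sqrt n$, which tends to zero by (E-3).

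*Step 1: models in which the data reveal little about $w$.* Choose $\theta>0$ with $A\theta\le1/2$ and $H(A\theta)\le a/2$, where $H$ is the binary entropy function. Let $\pi_0$ and $\pi_1$ be smooth, compactly supported densities on $[0,\infty)$, with $\pi_0=0$ and $\pi_1=1/\theta$ near zero.

Given $w$, generate the cases independently as follows. Draw $B_i\sim\text{Bernoulli}(\theta w_i)$ and then $r_i\sim\pi_{B_i}$. Using an independent sign, set $y_i=(1-q)r_i$ with probability $1-q$, and $y_i=-qr_i$ with probability $q$.

The density $f_i$ of $y_i$ equals $w_i$ on a fixed neighborhood of zero, has mass $q$ to the left of zero, and has uniformly bounded derivatives of each order. This model $P_w$ is admissible, with $\beta=0$.

*Step 2: $T_n$ is asymptotically linear.* We show that, uniformly over $w\in\mathcal S_n$,

$$
\sqrt n\,T_n-D_*^{-1}W_n(w)\to0\quad\text{in }P_w\text{-probability}. \tag{10}
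$$

It suffices to consider an arbitrary sequence $w\in\mathcal S_n$. Choose a smooth function $\phi$ that vanishes on $[-1/2,1/2]$, equals $\psi$ outside $[-1,1]$, and is such that $\phi-\psi$ integrates to zero over each half-line. Put $\ell_n=1/\log(1/\zeta_n)$. For fixed $t\in\mathbb R^p$, define

$$
f_{i,t}(y)=f_i(y)\{1+\xi_i(y)\},\qquad \xi_i(y)=\frac{w_ix_i^\top t}{\sigma^2\sqrt n}\,\phi(y/\ell_n).
$$

Since $f_i$ is constant on $[-\ell_n,\ell_n]$, the integrals of $f_i(y)\phi(y/\ell_n)$ over the negative and positive half-lines are $-\sigma^2$ and $\sigma^2$. Thus $f_{i,t}$ is a density with mass $q-w_ix_i^\top t/\sqrt n$ to the left of zero. It equals $w_i$ on $[-\ell_n/2,\ell_n/2]$, an interval that contains $x_i^\top t/\sqrt n$.

Its $q$th quantile is therefore exactly $x_i^\top t/\sqrt n$, and its local density is $w_i$. Its derivatives of each order are uniformly bounded, because $\zeta_n\ell_n^{-j}\to0$ for every $j$. The perturbed model is admissible, with $\beta=t/\sqrt n$.

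Under $P_w$, the variables $\xi_i(y_i)$ are independent, centered and uniformly $O(\zeta_n)$. Their sum differs from $t^\top W_n(w)/\sigma^2$ by a centered variable of variance $O(\ell_n)$. Their sum of squares tends to $t^\top D_*t/\sigma^2$ in probability. The log likelihood ratio is consequently

$$
\sigma^{-2}\{t^\top W_n(w)-t^\top D_*t/2\}+o_p(1).
$$

Let $(T,W)$ be any subsequential limit in law of $(\sqrt nT_n,W_n(w))$ under $P_w$. Its marginals are $N(0,\sigma^2D_*^{-1})$ and $N(0,\sigma^2D_*)$. The limiting likelihood ratio has mean one. By Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6), the limit law of $\sqrt nT_n$ in the perturbed model is the law of $T$ reweighted by this ratio. By (ii), that law is $N(t,\sigma^2D_*^{-1})$. Hence

$$
E\big[T\exp\{\sigma^{-2}(t^\top W-t^\top D_*t/2)\}\big]=t\quad\text{for all }t.
$$

The normal marginals justify differentiation at $t=0$, which gives $E(TW^\top)=\sigma^2I_p$. It follows that

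$$
E|T-D_*^{-1}W|^2=\sigma^2\operatorname{tr}(D_*^{-1}-2D_*^{-1}+D_*^{-1})=0.
$$

This proves (10).

*Step 3: contradiction.* Draw $w$ uniformly from $\mathcal S_n$ and generate the data from $P_w$. Given $B=(B_1,\dots,B_n)$, draw $w'$ from the conditional law of $w$ given $B$, independently of everything else.

The data depend on $w$ only through $B$. Thus $(w',y,T_n)$ has the same law as $(w,y,T_n)$. Applying (10) to both gives

$$
U:=n^{-1/2}\sum_i(w_i-w_i')x_i\psi(y_i)\to0\quad\text{in probability}. \tag{11}
$$

On the other hand, the entropy of $B$ is at most $nH(A\theta)\le an/2$. Fano's inequality gives

$$
P(w'=w)\le\frac{an/2+\log2}{an}=\frac12+o(1).
$$

The signs of the $y_i$ are independent of $(w,w')$. Given a pair with $w\ne w'$, the vector $U$ is a sum of independent centered terms bounded by $A\zeta_n$. Conditionally on this pair,

$$
\mu:=E|U|^2=\sigma^2\|w-w'\|_n^2\ge\sigma^2\epsilon^2,\qquad E|U|^4\le3\mu^2+A^2\zeta_n^2\mu.
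$$

By the Paley–Zygmund inequality, $|U|\ge\sigma\epsilon/2$ with conditional probability at least $1/6$ for large $n$. The unconditional probability is at least $1/12-o(1)$, which contradicts (11). □

**Proof of Corollary 1.** Consider the algebra generated by rational boxes in finitely many coordinates of $(x_i,x_{i-1},y_{i-1},x_{i-2},y_{i-2},\dots)$. It is countable, and so is the family of nonnegative rational-valued simple functions on it. Enumerate this family once. Let $\mathcal V_n$ consist of the constant sequence and the sequences generated by the first $n$ functions. Use the value $1$ whenever a required lag is unobserved.

Fix a process, an integer $A\ge L$, and $\epsilon>0$. At $i=1$ the algebra generates $\mathcal F_0$, and $|x_1|^2dP$ is a finite measure. Hence one of the functions, say $\varphi$, takes values in $[0,A]$ and satisfies $E\{|x_1|^2(\varphi-w_1)^2\}<\epsilon$.

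By the ergodic theorem, the corresponding sequence $v$ has $\lim_n\|v-w\|_n^2<\epsilon$ almost surely. It belongs to $\mathcal V_n$ for all large $n$. The hypothesis of Theorem 2(a) follows. Stationarity gives (E-3), and the ergodic theorem gives (E-4). □

## References

Fernandes, M., Guerre, E. and Horta, E. (2021). Smoothing quantile regressions, *Journal of Business & Economic Statistics* **39**: 338–357.

Gopalan, P., Kalai, A. T., Reingold, O., Sharan, V. and Wieder, U. (2022). Omnipredictors, *Innovations in Theoretical Computer Science*.

Gupta, V., Jung, C., Noarov, G., Pai, M. M. and Roth, A. (2022). Online multivalid learning: means, moments, and prediction intervals, *Innovations in Theoretical Computer Science*.

Györfi, L. and Lugosi, G. (2002). Strategies for sequential prediction of stationary time series, in *Modeling Uncertainty*, Kluwer.

Hájek, J. (1970). A characterization of limiting distributions of regular estimates, *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* **14**: 323–330.

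Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*, Academic Press.

He, X., Pan, X., Tan, K. M. and Zhou, W.-X. (2023). Smoothed quantile regression with large-scale inference, *Journal of Econometrics* **232**: 367–388.

Hébert-Johnson, Ú., Kim, M. P., Reingold, O. and Rothblum, G. N. (2018). Multicalibration: calibration for the (computationally-identifiable) masses, *International Conference on Machine Learning*.

Jung, Y., Lee, Y. and MacEachern, S. N. (2014). Efficient quantile regression for heteroscedastic models, *Technical Report 877*, Department of Statistics, The Ohio State University.

Klaassen, C. A. J. (1987). Consistent estimation of the influence function of locally asymptotically linear estimators, *The Annals of Statistics* **15**: 1548–1562.

Koenker, R. (2005). *Quantile Regression*, Cambridge University Press.

Koenker, R. and Bassett, G. (1978). Regression quantiles, *Econometrica* **46**: 33–50.

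Koenker, R. and Zhao, Q. (1994). L-estimation for linear heteroscedastic models, *Journal of Nonparametric Statistics* **3**: 223–235.

Komunjer, I. and Vuong, Q. (2010). Efficient estimation in dynamic conditional quantile models, *Journal of Econometrics* **157**: 272–285.

Lee, Y., MacEachern, S. N. and Jung, Y. (2012). Regularization of case-specific parameters for robustness and efficiency, *Statistical Science* **27**: 350–372.

Newey, W. K. and Powell, J. L. (1990). Efficient estimation of linear and type I censored regression models under conditional quantile restrictions, *Econometric Theory* **6**: 295–317.

Otsu, T. (2008). Conditional empirical likelihood estimation and inference for quantile regression models, *Journal of Econometrics* **142**: 508–538.

Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators, *Econometric Theory* **7**: 186–199.

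Rockafellar, R. T. (1970). *Convex Analysis*, Princeton University Press.

Romano, J. P. and Wolf, M. (2017). Resurrecting weighted least squares, *Journal of Econometrics* **197**: 1–19.

van der Vaart, A. W. (1998). *Asymptotic Statistics*, Cambridge University Press.

Vovk, V., Takemura, A. and Shafer, G. (2005). Defensive forecasting, *International Workshop on Artificial Intelligence and Statistics*.

Young, E. H. and Shah, R. D. (2024). Sandwich boosting for accurate estimation in partially linear models for grouped data, *Journal of the Royal Statistical Society, Series B* **86**: 1286–1311.

Zhao, Q. (2001). Asymptotically efficient median regression in the presence of heteroskedasticity of unknown form, *Econometric Theory* **17**: 765–784.

Zhu, K. (2019). Statistical inference for autoregressive models under heteroscedasticity of unknown form, *The Annals of Statistics* **47**: 3185–3215.
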